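# Isotropic Covariance Functions on Manifolds: When Geodesic Distance Can Replace Euclidean Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a sphere, every isotropic covariance function from a Euclidean space of high enough dimension remains valid with great circle distance, provided its support is short. We ask which other manifolds have this property, allowing the Euclidean dimension to be any finite number and the support to be arbitrarily short. For complete manifolds of bounded geometry, including all compact manifolds without boundary, we prove that the property forces the differential of the exponential map along each geodesic to be a matrix-valued covariance function. In particular, the curvature must be nonnegative and analytic along geodesics. For complete locally symmetric spaces with positive injectivity radius, we prove that nonnegative curvature is both necessary and sufficient. Euclidean dimension $d(d+1)/2$ is then enough for a $d$-dimensional space, and on compact Lie groups with bi-invariant metrics the least possible dimension is $d$. The property fails on every oblate spheroid, however slight the flattening. Whether our necessary condition is sufficient without symmetry remains open.

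*Keywords:* Positive definite functions, Jacobi fields, Loewner's theorem, symmetric spaces

## 1. Introduction

Covariance models for data on curved domains are usually borrowed from Euclidean space. Let $\Phi_D$ be the class of continuous functions $\varphi:[0,\infty)\to\mathbb R$ for which $\varphi(\|x-y\|)$ is positive definite on $\mathbb R^D$. Throughout, "positive definite" is meant in the nonstrict sense.

Guinness and Fuentes (2016) compare two ways of moving such a function to a sphere. The first evaluates it at chordal distance, and the second at great circle distance. The first works on every manifold, at a price in dimension: one embeds the manifold in some $\mathbb R^D$ and uses $\Phi_D$. The second respects the intrinsic geometry, and it is natural to ask whether it too can always be had for a price in dimension.

Let $M$ be a complete connected Riemannian manifold of dimension $d\ge2$, without boundary, with geodesic distance $\theta$. We say that $M$ has the *transfer property from dimension $D$* if, for some $r>0$,

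$$\varphi(\theta(x,y))\ \text{ is positive definite on } M\ \text{ for every }\varphi\in\Phi_D\text{ that vanishes on }[r,\infty). \tag{1}$$

The least such $D$ is the *transfer dimension* of $M$. It is infinite if no such $D$ exists. Requirement (1) becomes weaker as $D$ increases or $r$ decreases.

Spheres are well understood. Gneiting (2013) proved (1) for $\mathbb S^3$ with $D=3$ and $r=\pi$. This covers the spherical, Askey and Wendland models fitted by Guinness and Fuentes (2016). Nie and Ma (2019) extended the result to odd-dimensional spheres with $D=d$, and Lu and Ma (2020) considered matrix-valued functions and projective spaces. Ge (2026) and Huang and Zhang (2026) showed that $D=d$ fails on even-dimensional spheres, where $D=d+1$ works because $\mathbb S^d\subset\mathbb S^{d+1}$.

On other manifolds, the negative results we know concern particular functions of unbounded support, such as the Gaussian (Feragen et al., 2015; Da Costa et al., 2023) and powers of the distance (Venet, 2016). Those arguments use long geodesics or special features of the function. They leave open the possibility that (1) holds on every compact manifold once $D$ is large and $r$ is small, since every manifold is nearly flat at short range.

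We show that this is far from true. In Section 2 we prove that, under bounded geometry, finite transfer dimension forces the Jacobi fields along every geodesic to define a bounded holomorphic function on a half-plane. The same condition on Jacobi fields appears in the work of Lempert and Szőke (1991) and Szőke (1991) on complex structures defined on a whole tangent bundle, known as entire Grauert tubes. In Section 3 we prove the transfer property for locally symmetric spaces of nonnegative curvature and positive injectivity radius. These include Grassmannians and rotation groups, where intrinsic covariances are usually computed from spectral series (Azangulov et al., 2024). Section 4 applies the results to the figure of the Earth, and Section 5 discusses what remains open.

## 2. A Necessary Condition for the Use of Geodesic Distance

We say that $M$ has *bounded geometry* if its injectivity radius is positive and its curvature tensor and all covariant derivatives of that tensor are bounded. Compact and homogeneous manifolds have bounded geometry.

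Put $n=d-1$. Fix a unit speed geodesic $\gamma:\mathbb R\to M$ and a parallel orthonormal frame normal to it. In this frame the normal Jacobi fields solve $Y''+R(s)Y=0$, where $R(s)$ is the symmetric $n\times n$ matrix of the curvature operator. Let $B(s',s)$ be the matrix solution in $s'$ that vanishes at $s'=s$ and has derivative $I$ there. Set

$$C(s',s)=\frac{B(s',s)}{s'-s},\qquad C(s,s)=I,\qquad J(s',s)=\det C(s',s).$$

The matrix $C(s',s)$ is the normal part of the differential of $\exp_{\gamma(s)}$ at $(s'-s)\gamma'(s)$. On the unit sphere it equals $I\sin(s'-s)/(s'-s)$.

Let $Z$ be the complex matrix solution with $Z(0)=I$ and $Z'(0)=iI$. Constancy of Wronskians gives $Z^TZ'=Z'^TZ$ and $Z^*Z'-Z'^*Z=2iI$. Consequently $Z$ is invertible, $\|Z^{-1}\|\le\|Z'\|$, the matrix $ZZ^*$ is real, and $B(s',s)=\operatorname{Im}\{Z(s')Z(s)^*\}$. It follows that

$$U(s)=\overline{Z(s)}^{\,-1}Z(s)$$

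is symmetric and unitary, and that

$$C(s',s)=\frac12\,\overline{Z(s')}\ \frac{I-U(s')U(s)^*}{-i(s'-s)}\ Z(s)^T. \tag{2}$$

We write $\mathbb C_+$ for the open upper half-plane.

**Theorem 1.** *Suppose that $M$ has bounded geometry and finite transfer dimension. Then along every geodesic:*

1. *$U$ extends continuously to a holomorphic function on $\mathbb C_+$ with $\|U(z)\|\le1$.*
2. *$C(s',s)$ is a positive definite matrix-valued kernel on $\mathbb R$.*

The proof is in Appendix A. The hypothesis involves only scalar covariance functions and only distances below $r$, but the conclusion constrains every Jacobi field for all time. It has the following geometric consequences.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *Every exponential map $\exp_x:T_xM\to M$ is 1-Lipschitz on all of $T_xM$.*
2. *The sectional curvature is nonnegative.*
3. *$R(s)$ is real analytic along every geodesic.*
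4. *If $n_T(x,y)$ counts the geodesics from $x$ to $y$ of length at most $T$, then $\int_M n_T(x,y)\,dy$ is at most the volume of a Euclidean ball of radius $T$ in $\mathbb R^d$.*

*Proof.* A positive definite matrix kernel that equals $I$ on the diagonal has norm at most one everywhere. With the Gauss lemma this gives statement 1, and statement 4 follows by the area formula. Statement 2 follows from $\|C\|\le1$ and the expansion $C(s+u,s)=I-u^2R(s)/6+O(u^3)$.

For statement 3, note that $U$ is unitary on $\mathbb R$, so it continues analytically across $\mathbb R$ by reflection. Put $X=\operatorname{Re}Z$. Near $s=0$ the matrix

$$S=X^{-1}\operatorname{Im}Z=i(I-U)(I+U)^{-1} \tag{3}$$

is therefore analytic, and $S'=(X^TX)^{-1}$. Since $X^TX'$ is symmetric, $X^{-1}X'=\frac12(X^TX)^{-1}(X^TX)'$ is analytic. Hence so are $X$ and $R=-X''X^{-1}$. The origin of the parameter $s$ is arbitrary. □

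For compact simply connected $M$, statement 4 implies that $M$ is rationally elliptic, by Gromov's comparison between numbers of geodesics and Betti numbers of the loop space (Paternain, 1999). Chen (2024) reached this conclusion for manifolds with entire Grauert tubes. Thus on many manifolds no choice of metric gives the transfer property.

## 3. Construction of Covariance Functions on Symmetric Spaces

We begin with groups. Let $G$ be a compact connected Lie group with a bi-invariant metric and Lie algebra $\mathfrak g$. Let $T$ be a maximal torus with Lie algebra $\mathfrak t$. Define a class function on $G$ by

$$W_\varphi(g)=\sum_{H\in\mathfrak t:\ \exp H=g}\varphi(\|H\|),\qquad g\in T. \tag{4}$$

The next result is a short application of Kirillov's character formula, in the manner of the wrapping map of Dooley and Wildberger (1993).

**Theorem 2.** *Let $D=\dim G$. If $\varphi\in\Phi_D$ and $\varphi(t)=O(t^{-D-1})$, then $W_\varphi(x^{-1}y)$ is positive definite on $G$. In particular, $G$ satisfies (1) with $r$ equal to its injectivity radius, and its transfer dimension is exactly $\dim G$.*

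*Proof.* The sum (4) is continuous and invariant under the Weyl group. Let $j$ be the analytic square root of the Jacobian of $\exp$, with $j(0)=1$. Kirillov's formula states that, for each irreducible character $\mathrm{ch}$, the function $j(X)\,\mathrm{ch}(\exp X)$ is the Fourier transform of a finite positive measure on a coadjoint orbit (Kirillov, 2004). This includes $j$ itself, which corresponds to the trivial character.

Weyl's integration formulas on $G$ and on $\mathfrak g$ give

$$\int_G W_\varphi\,\overline{\mathrm{ch}}=c\int_{\mathfrak g}\varphi(\|X\|)\,\overline{\mathrm{ch}(\exp X)}\,j(X)^2\,dX,\qquad c>0.$$

The integrand is an integrable product of three continuous positive definite functions on $\mathfrak g$, so the integral is nonnegative. Hence $W_\varphi$ is positive definite. If $\varphi$ vanishes from the injectivity radius onward, then $W_\varphi(x^{-1}y)=\varphi(\theta(x,y))$.

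For the lower bound, suppose that a $d$-dimensional manifold satisfies (1), and let $\varphi\in\Phi_D$ have compact support. Apply (1) to $\varphi(\cdot/\varepsilon)$ at points $\exp_x(\varepsilon v_i)$ and let $\varepsilon\to0$. This gives $\varphi\in\Phi_d$.

If $D<d$, this is false for the self-convolution of the indicator of a ball in $\mathbb R^D$, whose spectral density has zeros. Indeed, the spectral density on $\mathbb R^D$ of a nonzero compactly supported member of $\Phi_{D+1}$ is a marginal of a nonnegative analytic radial density, and so is strictly positive. □

Combining Theorems 1 and 2 gives a classification among locally symmetric spaces.

**Theorem 3.** *A complete locally symmetric space $M$ with positive injectivity radius has finite transfer dimension if and only if its sectional curvature is nonnegative. In that case the transfer dimension is at most the dimension of the transvection group of its universal cover, and hence at most $d(d+1)/2$.*

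*Proof.* Such a space has bounded geometry, so necessity follows from Corollary 1.

For sufficiency, write the universal cover as $\widetilde M=\mathbb R^k\times G/K$. Here $G$ is compact and simply connected, and $K$ is the fixed group of an involution $\tau$ (Helgason, 1978). Cartan's map $gK\mapsto g\tau(g)^{-1}$ identifies $G/K$ with the component through the identity of the fixed set of $g\mapsto\tau(g)^{-1}$. We scale a $\tau$-invariant bi-invariant metric on each factor of $G$ so that this embedding is isometric.

Let $D=k+\dim G$, and let $r$ be no larger than the injectivity radii of $G$ and $M$. Let $\varphi\in\Phi_D$ vanish on $[r,\infty)$. Theorem 2, applied to products of $G$ with large flat tori, shows that $\varphi$ is valid with the distance of $\mathbb R^k\times G$.

Suppose that two points of $\widetilde M$ are at distance less than $r$ in $\mathbb R^k\times G$. Their unique minimizing geodesic is fixed by the isometry $(v,g)\mapsto(v,\tau(g)^{-1})$, so it lies in $\widetilde M$ and the two distances agree. For any other pair, both distances are at least $r$. Thus $\varphi$ is valid with the distance $\widetilde\theta$ of $\widetilde M$.

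Finally, let $\Pi$ be the deck group. For lifts $\tilde x,\tilde y$ of $x,y\in M$,

$$\varphi(\theta(x,y))=\sum_{\pi\in\Pi}\varphi(\widetilde\theta(\tilde x,\pi\tilde y)),$$

because at most one term is nonzero. Let $Q=\sum_{i,j}a_ia_j\varphi(\theta(x_i,x_j))$. Let $L(t)$ count the elements of $\Pi$ that move a base point by at most $t$. Give weight $a_i$ to $\pi\tilde x_i$ for each such $\pi$. Positive definiteness on $\widetilde M$ yields constants $c,c'>0$, independent of $t$, with

$$0\le L(t-c)\,Q+c'\{L(t)-L(t-c)\}.$$

Since $L(t)=O(t^k)$, we have $\liminf_{t\to\infty} L(t)/L(t-c)=1$. Therefore $Q\ge0$. □

**Example 1.** On $SO(3)$, every member of $\Phi_3$ whose support radius is at most the injectivity radius is valid with the rotation angle as distance. On a Grassmannian of subspaces of $\mathbb R^m$, Wendland functions built for dimension $m(m-1)/2$ are valid with geodesic distance for all sufficiently short supports.

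**Example 2.** Take $\varphi$ in (4) to be a Matérn function. Theorem 2 then gives a valid covariance on $G$ for every range and smoothness. For $G=SU(2)=\mathbb S^3$, it is the circular Matérn of Guinness and Fuentes (2016), in its Poisson summation form.

**Example 3.** Hyperbolic spaces, closed hyperbolic manifolds, and spaces of positive definite matrices of order at least two with the affine-invariant metric all have infinite transfer dimension.

## 4. Application to the Figure of the Earth

Geodetic distances are commonly computed on an oblate spheroid. Its curvature is positive and analytic, and it may be as close to a sphere as we like. Theorem 1 nevertheless separates it from the sphere.

**Corollary 2.** *Let $M$ be a spheroid with equatorial radius $a$ and polar radius $c<a$. For every $D$ and every $r>0$, some $\varphi\in\Phi_D$ that vanishes on $[r,\infty)$ is not positive definite with geodesic distance on $M$.*

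*Proof.* Suppose otherwise. Let $\gamma$ be a meridian starting at the equator. In terms of the reduced latitude $\beta$, arc length is

$$s(\beta)=\int_0^\beta(a^2\sin^2t+c^2\cos^2t)^{1/2}\,dt.$$

Rotation about the polar axis gives the Jacobi field $X=\cos\beta$, so $S'(s(\beta))=\cos^{-2}\beta$ near $\beta=0$. By Theorem 1 and the maximum principle, $|U|<1$ on $\mathbb C_+$. By (3), $S$ is then holomorphic on $\mathbb C_+$ and near $0$.

Continue the identity along $\beta=iv$ for $0<v<v_*=\operatorname{artanh}(c/a)$. There $s=iy(v)$, with $y'(v)=(c^2\cosh^2v-a^2\sinh^2v)^{1/2}$. Differentiating $S'(iy(v))=\cosh^{-2}v$ gives

$$iS''(iy(v))\,y'(v)=-2\sinh v\,\cosh^{-3}v.$$

As $v\uparrow v_*$, the left side tends to zero and the right side does not. □

## 5. Discussion

Replacing Euclidean distance by geodesic distance is justified on spheres by a theorem that covers a whole class of models. We have shown that a theorem of this kind holds on every compact symmetric space. We have also shown that, on a general compact manifold, it requires Jacobi fields that extend holomorphically to a half-plane. Raising the Euclidean dimension and shortening the support do not remove this requirement.

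Theorem 1 concerns the whole class $\Phi_D$. A particular model with short support may still be valid on a manifold that fails the condition, but its validity needs a separate argument. Chordal distance needs no such argument, which supports the recommendation of Guinness and Fuentes (2016) when the domain is only approximately spherical.

Two questions remain. First, we have not proved the converse of Theorem 1 for manifolds that are not locally symmetric. We conjecture that it holds for compact manifolds. Second, the bound in Theorem 3 is not sharp in general, as spheres show, and we do not know the exact transfer dimension of most symmetric spaces of higher rank.

## Appendix A. Proof of Theorem 1

The proof has three stages.

- We test (1) against waves concentrated along $\gamma$, using the Gaussian beams of Ralston (1982). This gives a positivity property of $J^{1/2}$.
- We remove the restriction to short supports by a uniqueness argument.
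- We continue $U$ analytically by a reproducing kernel argument, related to Korányi's (1956) proof of Loewner's theorem.

Increase $D$ so that it is odd and $N=(D-d)/2\ge2$, and put $q=N+n/2$. Decrease $r$ so that $4r$ is below the injectivity radius and $J(s',s)\ge1/2$ for $|s'-s|\le3r$. Let $\zeta=(\det Z)^{1/2}$ be the continuous branch with $\zeta(0)=1$. We write

$$\hat f(\omega)=\int f(s)e^{i\omega s}ds,\qquad (f\star f)(u)=\int f(s+u)\overline{f(s)}\,ds.$$

For $a>0$, let

$$k_a(u)=\lim_{\varepsilon\downarrow0}(\varepsilon-iu)^{-a}=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{itu}\,dt,$$

in the sense of distributions. For a distribution $h$ on $(-r,r)$, write $h\succeq0$ if $\langle h,\chi\rangle\ge0$ for every positive definite $\chi\in C_c^\infty(-r,r)$. Finally, define

$$h[b](u)=k_N(u)\int b(s+u)\overline{b(s)}\,J(s+u,s)^{1/2}\,ds,\qquad |u|<r.$$

The letter $c$ denotes positive constants.

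**Lemma 1.** *For every $b\in C_c^\infty(\mathbb R)$, we have $h[b]\succeq0$.*

*Proof.* *Step 1: the covariance functions.* Let $\chi(u)=\int p(\omega)e^{-i\omega u}d\omega$ belong to $C_c^\infty(-r,r)$, with $p\ge0$. For $\lambda>0$, let $\varphi_\lambda$ have the radial spectral density $p(\|\xi\|-\lambda)+p(-\|\xi\|-\lambda)$ on $\mathbb R^D$. Then $\varphi_\lambda\in\Phi_D$. Since $D$ is odd,

$$\varphi_\lambda(\rho)=\int_{\mathbb S^{D-1}}(i\partial_t)^{D-1}\{e^{-i\lambda t}\chi(t)\}\big|_{t=\rho\sigma_1}\,d\sigma. \tag{A.1}$$

The density of $\sigma_1$ on $[-1,1]$ is a polynomial of degree $D-3$. Integration by parts therefore shows that $\varphi_\lambda(\rho)=0$ for $\rho\ge r$. So (1) applies to $\varphi_\lambda$.

The spectral density of $\varphi_\lambda$ on $\mathbb R^d$ is the marginal

$$P_\lambda(\xi)=c\int p(\omega)\,|\lambda+\omega|\,\{(\lambda+\omega)^2-\|\xi\|^2\}_+^{N-1}d\omega.$$

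For $\tau\in\mathbb R$ and $\eta\in\mathbb R^n$, it follows that

$$\lambda^{-N}P_\lambda(\lambda+\tau,\sqrt\lambda\,\eta)\longrightarrow c\int p(\omega)\,(\omega-\tau-\|\eta\|^2/2)_+^{N-1}d\omega \tag{A.2}$$

as $\lambda\to\infty$. For $\lambda\ge1$, the left side is bounded by $c(1+|\tau|)^{N-1}$.

*Step 2: the test functions.* Let $E(s,y)=\exp_{\gamma(s)}y$, where $y\in\mathbb R^n$ is read in the parallel frame. Put $H=Z'Z^{-1}$. This matrix is symmetric, and $\operatorname{Im}H=(ZZ^*)^{-1}$ is positive definite. Define

$$f_\lambda(s,y)=\frac{b(s)}{\zeta(s)}\,\beta(y)\,e^{i\lambda\psi(s,y)},\qquad \psi(s,y)=s+\tfrac12y^TH(s)y.$$

Here $\beta$ is a smooth cutoff equal to one near $0$. Its support is so small that, over the support of $b$, the map $E$ is a local diffeomorphism and $|\operatorname{Re}\psi-s|<r/4$. Let $x=(s,y)$ and $x'=(s',y')$, and use the volume form pulled back by $E$. By (1),

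$$Q_\lambda=\iint\varphi_\lambda(\theta(Ex,Ex'))\,f_\lambda(x')\overline{f_\lambda(x)}\,dx'\,dx\ge0.$$

The geodesic may return close to itself. We therefore split $Q_\lambda=Q^{\rm near}_\lambda+Q^{\rm far}_\lambda$ using a smooth cutoff $\vartheta(s'-s)$, equal to one on $[-2r,2r]$ and supported in $(-3r,3r)$.

By (A.1), the integrand of $Q^{\rm far}_\lambda$ is a superposition of polynomials in $\lambda$ times $e^{i\lambda z}$, where

$$z=\psi(x')-\overline{\psi(x)}-\theta(Ex,Ex')\,\sigma_1.$$

Only pairs at distance less than $r$ contribute, so $\operatorname{Im}z\ge0$ and $|z|\ge r/2$. Fix a nonnegative $\kappa\in C_c^\infty(1,2)$ with integral one. Integration by parts in $\lambda$ gives

$$\Lambda^{-1}\int\kappa(\lambda/\Lambda)\,\lambda^{n/2-N}Q^{\rm far}_\lambda\,d\lambda\longrightarrow0\qquad(\Lambda\to\infty).$$

It now suffices to prove that $\lambda^{n/2-N}Q_\lambda^{\rm near}\to c\,\langle h[b],\chi\rangle$.

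*Step 3: rescaling.* In the near part, write $Ex'=\exp_{Ex}w$. This is a smooth change of variables if the support of $\beta$ is small enough. Read $w$ in the frame obtained by parallel transport from $\gamma(s)$ to $Ex$. Set $\varepsilon=\lambda^{-1/2}$, and substitute $x=(s,\varepsilon y)$ and $w=(u,\varepsilon v)$.

For $u\ne0$, let $Y$ be the Jacobi field with $Y(s)=y$ and $Y'(s)=v/u$. Put

$$y_1=Y(s+u),\qquad \mathcal S=\tfrac12\big[Y^TY'\big]_s^{s+u}.$$

The transverse coordinate of $x'$ is $\varepsilon y_1+O(\varepsilon^2)$. The second variation formula gives

$$s'-s-u=\varepsilon^2\{\|v\|^2/(2u)-\mathcal S\}+O(\varepsilon^3).$$

Hence $\lambda\{\psi(x')-\overline{\psi(x)}-u\}$ tends to the quadratic form

$$\mathcal Q(y,v)=\frac{\|v\|^2}{2u}-\mathcal S+\tfrac12y_1^TH(s+u)y_1-\tfrac12y^T\overline{H(s)}y.$$

Before rescaling, the phase $\psi(x')-\overline{\psi(x)}-u$ is smooth, including at $u=0$, and vanishes to second order where the transverse variables vanish. Its imaginary part is bounded below by a positive multiple of their squared norm. The amplitude is smooth and compactly supported.

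Consequently the rescaled product of $e^{-i\lambda u}\vartheta f_\lambda(x')\overline{f_\lambda(x)}$ with the volume densities converges in Schwartz space. Its limit is

$$\vartheta(u)\,\frac{b(s+u)\overline{b(s)}}{\zeta(s+u)\overline{\zeta(s)}}\,J(s+u,s)\,e^{i\mathcal Q(y,v)}.$$

Write $\varphi_\lambda(\|w\|)=\int P_\lambda(\xi)e^{-i\xi\cdot w}d\xi$, and apply (A.2) with dominated convergence. The substitutions in $y$, $v$ and $\xi$ contribute a total factor $\lambda^{-n/2}$. Changing variables to $t=\omega-\tau-\|\eta\|^2/2$, we obtain

$$\lambda^{n/2-N}Q^{\rm near}_\lambda\longrightarrow c\left\langle k_N,\ \chi(u)\int\frac{b(s+u)\overline{b(s)}}{\zeta(s+u)\overline{\zeta(s)}}\,\mathcal I(s,u)\,ds\right\rangle, \tag{A.3}$$

where

$$\mathcal I(s,u)=J(s+u,s)\int e^{iu\|\eta\|^2/2}\left\{\iint e^{-i\eta\cdot v}e^{i\mathcal Q(y,v)}\,dv\,dy\right\}d\eta.$$

The function $\mathcal I$ is smooth, and $\mathcal I(s,0)=(2\pi)^n\pi^{n/2}|\zeta(s)|^2$.

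*Step 4: the Gaussian integral.* Let $u\neq0$. Abbreviate $Z_1=Z(s+u)$, $H_1=H(s+u)$ and $B=B(s+u,s)$. The integral over $\eta$ produces the factor $(2\pi i/u)^{n/2}e^{-i\|v\|^2/(2u)}$, and $dy_1=J\,dv$.

Complete the square by writing $y_1=Z_1Z(s)^{-1}y+y_2$. The remaining phase is

$$\mathcal Q-\frac{\|v\|^2}{2u}=\tfrac12y^T\{H(s)-\overline{H(s)}\}y+\tfrac12y_2^T(H_1-B'B^{-1})y_2.$$

The integral over $y$ equals $\pi^{n/2}|\det Z(s)|$. The integral over $y_1$ equals $(2\pi)^{n/2}\det\{i(B'B^{-1}-H_1)\}^{-1/2}$.

Constancy of the Wronskian gives $B^T(B'B^{-1}-H_1)Z_1=Z(s)$, and we have $\det B=u^nJ$. Therefore

$$\mathcal I^2=(2\pi)^{2n}\pi^n\,J\,\det Z_1\,\overline{\det Z(s)}.$$

Continuity at $u=0$ fixes the sign, so $\mathcal I=(2\pi)^n\pi^{n/2}J^{1/2}\zeta(s+u)\overline{\zeta(s)}$. Substituting in (A.3) finishes the proof. □

Now fix a unit vector $\xi_0\in\mathbb C^n$. For integers $m\ge0$, put

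$$g(s)=\xi_0^TU(s)\xi_0,\qquad F_m=g^m/\bar\zeta,\qquad C_m=2^{-n/2}\,4^m\binom{2m}{m}^{-1}\le 2m+1.$$

**Lemma 2.** *For $b\in C_c^\infty(\mathbb R)$, we have $0\preceq h[bF_m]\preceq C_m\,k_q\cdot(b\star b)$.*

*Proof.* The first inequality is Lemma 1. For the second, let $0<\varrho<1$, and consider the functions

$$e_s(\xi)=\exp\{\tfrac12\sqrt\varrho\,\xi^TU(s)\xi\}$$

in the Bargmann–Fock space on $\mathbb C^n$. By the complex Gaussian integral (Folland, 1989, Appendix A), their Gram kernel is

$$A_\varrho(s',s)=\det\{I-\varrho\,U(s')U(s)^*\}^{-1/2}.$$

The component of $e_s$ along the unit vector $(\xi_0^*\xi)^{2m}/\sqrt{(2m)!}$ is $\{4^{-m}\binom{2m}{m}\varrho^m\}^{1/2}g(s)^m$.

Complete this vector to an orthonormal basis. Apply Lemma 1 to $b/\bar\zeta$ times each of the other components of $e_s$, and sum. The series converges in $C^\infty$ because $s\mapsto e_s$ is smooth. We obtain

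$$4^{-m}\binom{2m}{m}\varrho^m\,h[bF_m]\preceq k_N(u)\int\frac{b(s+u)\overline{b(s)}}{\overline{\zeta(s+u)}\,\zeta(s)}\,(J^{1/2}A_\varrho)(s+u,s)\,ds. \tag{A.4}$$

We let $\varrho\uparrow1$. By (2), with $\varepsilon=(1-\varrho)/\varrho$,

$$I-\varrho U(s+u)U(s)^*=\varrho(\varepsilon I-iuL),\qquad L=2\,\overline{Z(s+u)}^{\,-1}C(s+u,s)\,Z(s)^{-T}.$$

The matrix $L$ is smooth, and it is Hermitian positive definite at $u=0$. Also $\det L=2^nJ/\{\overline{\zeta(s+u)}\,\zeta(s)\}^2$. We claim that

$$k_N\det(\varepsilon I-iuL)^{-1/2}\longrightarrow k_q(\det L)^{-1/2} \tag{A.5}$$

as distributions in $u\in(-r,r)$, locally uniformly in $s$.

Away from $u=0$ the convergence is smooth. Near $u=0$, replace $L$ by its Taylor polynomial $L_\ell$ of degree $\ell$ in $u$. On a small upper half-disc, $\|(\varepsilon I-iuL_\ell)^{-1}\|\le c/(\varepsilon+|u|)$. Thus the functions $(-iu)^{-N}\det(\varepsilon I-iuL_\ell)^{-1/2}$ are holomorphic there and bounded by $c|u|^{-q}$, uniformly in $\varepsilon$. Their boundary values therefore converge to the boundary value of their limit (Hörmander, 1990, Section 3.1).

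For real $u$, the error in the determinant factor caused by replacing $L$ with $L_\ell$ has $j$th derivative $O(|u|^{\ell+1-n/2-j})$, uniformly in $\varepsilon$. For large $\ell$, this error converges in a $C^j$ norm with $j$ above the order of $k_N$. This proves (A.5).

The right side of (A.4) therefore tends to $2^{-n/2}k_q\cdot(b\star b)$. □

The upper bound in Lemma 2 has a spectrum that decays rapidly toward $-\infty$ when $b$ is Gaussian. The next lemma exploits this. For a tempered measure $\mu$, write $\hat\mu(u)=\int e^{i\omega u}d\mu(\omega)$.

**Lemma 3.** *Let $\mu$ be a positive tempered measure with $\int e^{-y\omega}d\mu(\omega)<\infty$ for all $y>0$.*

1. *If $v\in L^2(\mu)$ and the Fourier transform of $v\mu$ vanishes on an interval, then $v=0$.*
2. *If $0\preceq h\preceq\hat\mu$ on $(-r,r)$, then there is a unique measure $\nu$ with $0\le\nu\le\mu$ and $\hat\nu=h$ on $(-r,r)$.*

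*Proof.* The Fourier transform of $v\mu$ is the distributional boundary value of a function holomorphic on $\mathbb C_+$. If that boundary value vanishes on an interval, the function is zero. This proves statement 1 and the uniqueness in statement 2.

It also shows that, for any open interval $I$, the functions $\hat f$ with $f\in C_c^\infty(I)$ are dense in $L^2(\mu)$. Take $I=(-r/2,r/2)$. Since

$$0\le\langle h,f\star f\rangle\le\int|\hat f|^2d\mu,$$

there is an operator $0\le T\le1$ on $L^2(\mu)$ with $\langle h,f\star f\rangle=(T\hat f,\hat f)$.

The left side is unchanged by translation of $f$. Applying density for a smaller interval, we see that $T$ commutes with multiplication by $e^{it\omega}$ for small $t$, and hence for all $t$. So $T$ is multiplication by a function $v$ with $0\le v\le1$. Take $\nu=v\mu$, and polarize to get $\hat\nu=h$ on $(-r,r)$. □

For an open interval $I$ of length $r$ and $b,b'\in C_c^\infty(I)$, define

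$$\mathcal K(b,b')=\iint k_N(s'-s)\,J(s',s)^{1/2}F_0(s')\overline{F_0(s)}\,b(s')\overline{b'(s)}\,ds'\,ds.$$

**Lemma 4.** *For $b\in C_c^\infty(I)$ and $m\ge0$,*

$$0\le\mathcal K(bg^m,bg^m)\le\frac{C_m}{\Gamma(q)}\int_0^\infty t^{q-1}|\hat b(t)|^2dt.$$

*Proof.* For any Schwartz function $b$, the distribution $k_q\cdot(b\star b)$ is the Fourier transform of the measure $\mu_b$ with continuous density

$$\frac1{2\pi\Gamma(q)}\int_0^\infty t^{q-1}|\hat b(t-\omega)|^2dt. \tag{A.6}$$

Let $\mathcal B$ be the span of the functions $e^{-s^2+i\eta s}$, $\eta\in\mathbb R$. By bounded geometry and the bound $\|Z^{-1}\|\le\|Z'\|$, all derivatives of $F_m$ grow at most exponentially. Those of $J^{1/2}$ are bounded for $|s'-s|\le r$. Hence Lemma 2 extends to $b\in\mathcal B$ by truncation.

For $b\in\mathcal B$, the density (A.6) has Gaussian decay as $\omega\to-\infty$. Lemma 3 gives a unique measure $\nu_b$ such that

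$$0\le\nu_b\le C_m\mu_b,\qquad \hat\nu_b=h[bF_m]\ \text{ on }(-r,r). \tag{A.7}$$

By statement 1 of Lemma 3, every linear relation among the distributions $h[bF_m]$, $b\in\mathcal B$, also holds among the measures $\nu_b$. Therefore $\nu_b$ is a quadratic form in $b$. Its polarization satisfies $|\nu_{b,b'}|\le C_m(\mu_b+\mu_{b'})/2$.

Every $b\in C_c^\infty(\mathbb R)$ is a limit of elements of $\mathcal B$, with all derivatives and in every exponential weight. To see this, approximate periodizations of $e^{s^2}b(s)$, with growing periods, by trigonometric polynomials. Thus $\nu_{b,b'}$ extends continuously to Schwartz functions, and (A.7) holds for $b\in C_c^\infty(\mathbb R)$.

We next locate the support of $\hat\nu_b$. Multiplying $b\in\mathcal B$ by $e^{i\eta s}$ multiplies $h[bF_m]$ by $e^{i\eta u}$ and translates $\mu_b$ accordingly. By uniqueness, it also multiplies $\hat\nu_b$ by $e^{i\eta u}$.

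Let $\mathcal T(s',s,u)$ be the Schwartz kernel of the map $(b,b')\mapsto\hat\nu_{b,b'}$. We have shown that $e^{i\eta(s'-s)}\mathcal T=e^{i\eta u}\mathcal T$ for every $\eta$. Hence $\mathcal T$ is supported on $u=s'-s$.

For $b\in C_c^\infty(I)$, it follows that $\hat\nu_b$ has compact support in $(-r,r)$, and so equals $h[bF_m]$ on all of $\mathbb R$. Then $\nu_b$ has a continuous density, whose value at $0$ is

$$\frac{\langle h[bF_m],1\rangle}{2\pi}=\frac{\mathcal K(bg^m,bg^m)}{2\pi}.$$

Comparing densities at $\omega=0$ in (A.6) and (A.7) proves the lemma. □

*Proof of Theorem 1.* Fix $s_0\in\mathbb R$ and an open interval $I$ of length $r$ containing it. For $b_0\in C_c^\infty(I)$, write $\mathcal K(b,b_0)=\int bv$, where $v$ is smooth on $I$. The kernel of $\mathcal K$ is smooth and nonzero off the diagonal. Taking $b_0$ concentrated near a point other than $s_0$, we may therefore assume that $v(s_0)\ne0$.

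By Lemma 4 with $m=0$, the form $\mathcal K$ is nonnegative. The Cauchy–Schwarz inequality and Lemma 4 then give

$$\Big|\int b\,g^mv\Big|^2\le\mathcal K(b_0,b_0)\,\mathcal K(bg^m,bg^m)\le c\,(2m+1)\int_0^\infty t^{q-1}|\hat b(t)|^2dt,$$

with $c$ independent of $m$. By the Riesz representation theorem, $g^mv$ is the boundary value on $I$ of a holomorphic function

$$v_m(z)=\int_0^\infty a_m(t)\,e^{itz}\,t^{q-1}dt,\qquad \int_0^\infty|a_m(t)|^2\,t^{q-1}dt\le c\,(2m+1).$$

In particular, $|v_m(z)|\le c(z)\sqrt{2m+1}$ on $\mathbb C_+$. Each $v_m$ has smooth boundary values on $I$, and so is continuous up to $I$.

Uniqueness of boundary values gives $v_mv_0^{m-1}=v_1^m$ for $m\ge1$. Wherever $v_0(z)\ne0$,

$$\left|\frac{v_1(z)}{v_0(z)}\right|^m=\left|\frac{v_m(z)}{v_0(z)}\right|\le\frac{c(z)\sqrt{2m+1}}{|v_0(z)|}.$$

Letting $m\to\infty$ shows that $|v_1/v_0|\le1$. The singularities of $v_1/v_0$ are therefore removable. It is holomorphic on $\mathbb C_+$ and has boundary values $g$ near $s_0$.

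Extensions obtained from overlapping intervals agree, so $g=\xi_0^TU\xi_0$ extends from all of $\mathbb R$, with modulus at most one. Polarization in $\xi_0$ extends $U$ as a symmetric matrix function. For a complex symmetric matrix, $\|U\|=\max_{\|\xi_0\|=1}|\xi_0^TU\xi_0|$. This proves statement 1.

Multiplication by $U$ is thus a contraction on the vector-valued Hardy space of $\mathbb C_+$. Equivalently, the kernel

$$\frac{I-U(z')U(z)^*}{-i(z'-\bar z)}$$

is positive definite on $\mathbb C_+$. Since $U$ is unitary on $\mathbb R$, it continues analytically across $\mathbb R$, and the kernel remains positive definite at real points. Statement 2 now follows from (2), because $Z(s)^T$ is the adjoint of $\overline{Z(s)}$. □
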